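# THE SMOOTHED COMPLEXITY OF NEWTON'S METHOD FOR THE FERMAT-WEBER LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the iterations of Newton's method with the Armijo rule for the Euclidean Fermat-Weber problem, started next to the best anchor as proposed by Görner and Kanzow. Suppose that the weights are arbitrary and that $m$ arbitrary anchors in the unit ball of $\mathbb{R}^n$ are perturbed by Gaussian noise of standard deviation $\tau\le1$. Then accuracy $\varepsilon$ is reached after at most $\mathrm{poly}(m,n)\,\tau^{-2/3}\log^2(2/\tau)+\log_2\log_2(1/\varepsilon)$ iterations in expectation. If the line search halves the stepsize and $\varepsilon=\tau^2$, the exponent $2/3$ is optimal for all fixed $m\ge6$ and $n\ge2$. We also show that, in fixed dimension, all steps are full with probability tending to one as $m\to\infty$, provided that the anchors are independent with densities bounded above and below on a convex body and that no weight is far above the average.

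**Key Words:** Fermat-Weber location problem, Newton method, Armijo rule, smoothed analysis, iteration complexity

## 1 Introduction

Let $a_1,\dots,a_m\in\mathbb{R}^n$ be distinct anchors with weights $\omega_i>0$, where $m\ge3$ and $n\ge2$. The *Fermat-Weber problem* is

$$\min_x\ f(x):=\sum_{i=1}^m\omega_i\|x-a_i\|. \tag{1}$$

The classical solution method is Weiszfeld's iteration, see the survey [1]. Newton-type methods appear in Katz [11], Overton [15], and Calamai and Conn [2]; Minsker and Strawn [13] apply Newton's method to smooth approximations of $f$. Polynomial complexity bounds are known for the ellipsoid method [4] and for interior-point methods [19], including the nearly linear bound of Cohen et al. [5].

Görner and Kanzow [7] observed that the textbook Newton method suffices. One descent step from the best anchor leads to a level set without anchors, and from there Newton's method with the Armijo rule converges, eventually quadratically. On random instances they report two or three iterations, almost always with full steps. Their theorem gives no bound on the number of iterations.

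General theory does not supply a satisfactory bound. Newton's method with a line search can fail on strictly convex functions [9, 12], and its global rates depend on the condition number or the stability of the Hessian on the level set [10, 16]. For problem (1), the weights alone can make these constants arbitrarily large, even if the anchors are in general position.

Here we determine the behaviour of this method in the smoothed model of Spielman and Teng [17]. An adversary chooses the weights and chooses anchors in the unit ball. The anchors are then perturbed by Gaussian noise of standard deviation $\tau\le1$. We prove that the expected number of iterations needed for accuracy $\varepsilon$ is at most

$$C\,m\,K^{2/3}\log^2K+\log_2\log_2(1/\varepsilon),\qquad K:=m(m+n)/\tau,$$

where $C$ depends only on the line search parameters (Theorem 4.2). The weights are not perturbed and do not enter the bound. Conversely, with backtracking factor $1/2$ and $\varepsilon\le\tau^2$, six anchors can force an expected number of order $\tau^{-2/3}/\log^{15}(1/\tau)$ (Theorem 5.3). In this setting, the smoothed complexity is therefore $\tau^{-2/3+o(1)}$ for all fixed $m\ge6$ and $n\ge2$. Finally, for random instances of the kind tested in [7], with $n$ fixed and $m\to\infty$, all steps are full with probability tending to one, and the error after $k$ steps is at most $(m^{-1/n+o(1)})^{2^k}$ (Theorem 6.1). We are not aware of an earlier smoothed or average-case analysis of this method.

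Some of our tools are borrowed. Bounding the iterations by a condition number and then estimating its distribution is the usual plan in smoothed analysis, cf. [6]. The fact that the Hessian has at most one flat direction is central in [5], and our local analysis follows the theory of self-concordance [14]. The exponent $2/3$ also occurs for accelerated methods with a ball optimization oracle [3], but the method studied here uses no acceleration.

Section 2 collects some formulas. Section 3 proves a deterministic iteration bound, from which Section 4 derives the smoothed bound. Section 5 shows that the exponent is optimal, and Section 6 treats many random anchors. Section 7 contains some closing remarks.

Notation: $\|\cdot\|$ is the Euclidean norm, $x^*$ solves (1), $f^*:=f(x^*)$, $G(x):=f(x)-f^*$, and $\mathcal L(x):=\{y\mid f(y)\le f(x)\}$. We put $D:=2\max_{i,j}\|a_i-a_j\|$. The letters $c,C$ denote positive constants that may change from line to line. In Sections 3 and 4 they depend only on the line search parameters.

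## 2 Preliminaries

Let $r_i(x):=\|x-a_i\|$. If $x$ is not an anchor, we write

$$u_i:=\frac{x-a_i}{r_i(x)},\quad P_i:=I-u_iu_i^T,\quad L(x):=\sum_{i=1}^m\frac{\omega_i}{r_i(x)},\quad H(x):=\nabla^2f(x),\quad \|z\|_x^2:=z^TH(x)z.$$

For the anchor $a_i$, let $f_i:=f-\omega_ir_i$ and

$$R_i:=\nabla f_i(a_i),\qquad s_i:=\|R_i\|-\omega_i,\qquad L_i:=\sum_{j\ne i}\frac{\omega_j}{\|a_i-a_j\|}.$$

If $s_i>0$, we also set $d_i:=-R_i/\|R_i\|$ and $\mu_i:=d_i^T\nabla^2f_i(a_i)d_i$. Thus $s_i$ and $\mu_i$ are the rate of decrease and the curvature along the ray of steepest descent from $a_i$.

**Proposition 2.1.** *Let $x$ be different from all anchors, and let $y,z,d\in\mathbb{R}^n$.*

*(a) $H(x)=\sum_i\omega_iP_i/r_i(x)$. Its eigenvalues lie in $[0,L(x)]$ and have sum $(n-1)L(x)$. All except possibly the smallest are at least $L(x)/2$.*

*(b) Let $\varphi(t):=f(x+tv)$ with $\|v\|=1$, and let $\varrho_i$ be the distance of $a_i$ from the line $x+\mathbb{R}v$. Away from the anchors, $\varphi''(t)=\sum_i\omega_i\varrho_i^2/r_i(x+tv)^3$.*

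*(c) $\nabla^3f(x)[d,z,z]=-\sum_i\omega_ir_i(x)^{-2}\big((u_i^Td)\|P_iz\|^2+2(u_i^Tz)\,z^TP_id\big)$.*

*(d) With terms $0/0$ read as zero,*

$$\sum_i\frac{\omega_i\|P_i(y-x)\|^2}{2r_i(y)}\le f(y)-f(x)-\nabla f(x)^T(y-x)\le\frac{L(x)}2\|y-x\|^2.$$

*(e) $f(y)\ge f(a_i)-s_i\|y-a_i\|$. If $s_i>0$, then $f\big(a_i+(s_i/L_i)d_i\big)\le f(a_i)-s_i^2/(2L_i)$.*

Statements (a)–(c) follow by differentiation; for (a), note that $L(x)I-H(x)$ is positive semidefinite with trace $L(x)$. In (d), the $i$th anchor contributes $\omega_i\big(r_i(y)-u_i^T(y-a_i)\big)$ to the middle expression. The lower bound follows from $r_i(y)^2-(u_i^T(y-a_i))^2=\|P_i(y-x)\|^2$, and the upper bound from $2r_i(x)r_i(y)\le r_i(x)^2+r_i(y)^2$. Statements (a)–(d) hold for $f_i$ as well. Then (e) follows from the convexity of $f_i$ and from (d) at $a_i$, cf. [1, 18]. In particular, $a_i$ solves (1) if and only if $s_i\le0$.

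## 3 Algorithm and Deterministic Complexity

The following is the method of [7] without a termination tolerance. Its parameters are $\rho\in(0,1)$ and $\sigma\in(0,1/2)$, and all computations are exact.

**Algorithm 3.1.** *(Newton's Method from the Best Anchor)*

(S.0) Choose $p$ minimizing $f(a_p)$. If $s_p\le0$: STOP. Otherwise set $x^0:=a_p+(s_p/L_p)d_p$ and $k:=0$.

(S.1) Set $d^k:=-H(x^k)^{-1}\nabla f(x^k)$.

(S.2) Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with $f(x^k+td^k)\le f(x^k)+\sigma t\nabla f(x^k)^Td^k$.

(S.3) Set $x^{k+1}:=x^k+t_kd^k$, $k\leftarrow k+1$, and go to (S.1).

For $\varepsilon\in(0,1/2]$, let $N(\varepsilon)$ be the first $k$ with

$$f(x^k)\le(1+\varepsilon)f^*\qquad\text{and}\qquad\|x^k-x^*\|\le\varepsilon D.$$

We set $N(\varepsilon):=0$ if the method stops in (S.0), and we exclude this case for the rest of the section. Then all $s_i$ are positive. By [7, Proposition 3.2 and Theorem 3.5], $H$ is positive definite on $\mathcal L(x^0)$, the solution $x^*$ is unique, and $x^k\to x^*$. We denote the Newton decrement by $\lambda(x):=(\nabla f(x)^TH(x)^{-1}\nabla f(x))^{1/2}$.

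Every $x\in\mathcal L(x^0)$ satisfies $f(x)<f(a_p)\le\frac D2\sum_i\omega_i$. Hence $x$ is within $D/2$ of some anchor and within $D$ of all anchors. Since $x^*$ lies in their convex hull, also $\|x-x^*\|\le D$. Moreover, $G(x)\le f^*$, because the anchor nearest to $x^*$ has value at most $2f^*$.

Our starting point is that a large optimality gap forces a large slope or a large curvature in *every* direction.

**Lemma 3.2.** *For all $x\in\mathcal L(x^0)$ and all unit vectors $v$,*

$$G(x)\le D\,|\nabla f(x)^Tv|+2D^2\|v\|_x^2.$$

*Proof.* Put $c_i:=u_i^Tv$, and choose $e_i\in\{-1,1\}$ with $e_ic_i=|c_i|$. Then $|e_i-c_i|=1-|c_i|\le1-c_i^2$, and $\sum_i\omega_i(1-c_i^2)\le D\|v\|_x^2$ by Proposition 2.1(a). Furthermore,

$$r_i(x^*)\ge e_iv^T(x^*-a_i)=|c_i|\,r_i(x)+e_iv^T(x^*-x).$$

We multiply by $\omega_i$ and sum. Since $\sum_i\omega_ic_i=\nabla f(x)^Tv$, this gives

$$f^*\ge f(x)-D^2\|v\|_x^2-\big(|\nabla f(x)^Tv|+D\|v\|_x^2\big)D.\qquad□$$

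The next estimate is the source of the exponent $2/3$.

**Lemma 3.3.** *If all anchors have distance at least $b>0$ from $\mathcal L(x^k)$, then*

$$f(x^k)-f(x^{k+1})\ge c\,(b/D)^{2/3}\min\{\lambda(x^k)^2,G(x^k)\}.$$

*Proof.* We drop the index $k$ and assume $x\ne x^*$. Let $v:=d/\|d\|$, $\varphi(t):=f(x+tv)$, $s:=-\varphi'(0)$ and $\mu:=\varphi''(0)$. The Newton equation gives $\lambda^2=s\|d\|=s^2/\mu$.

Let $\ell>0$ solve $\varphi(\ell)=\varphi(0)-\sigma s\ell$. By convexity, a step satisfies the Armijo condition exactly if its length is at most $\ell$. Therefore

$$f(x^k)-f(x^{k+1})\ge\sigma\min\{\lambda^2,\rho s\ell\}. \tag{2}$$

The segment $[x,x+\ell v]$ lies in $\mathcal L(x)$. We claim that

$$\int_0^\ell\frac{dt}{r_i(x+tv)^3}\le\frac{16\,\ell}{r_i(x)^3}\max\Big\{1,\frac{\ell^2}{b^2}\Big\}.$$

If $r_i(x)\ge2\ell$, this follows from $r_i(x+tv)\ge r_i(x)/2$. Otherwise, let $x+\bar tv$ be the point of the segment nearest to $a_i$. Then $r_i(x+tv)^2\ge b^2+(t-\bar t)^2$, so the integral is at most $2/b^2$, and the claim follows from $r_i(x)<2\ell$.

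Proposition 2.1(b) now yields

$$(1-\sigma)s\le\int_0^\ell\varphi''(t)\,dt\le16\,\mu\ell\max\{1,\ell^2/b^2\}.$$

Hence $s\ell\ge c\lambda^2$ or $(s\ell)^3\ge c\lambda^2s^2b^2$. Lemma 3.2 reads $G\le sD+2s^2D^2/\lambda^2$, which implies $sD\ge\frac12\min\{\lambda^2,G\}$. Since $b\le D$, both alternatives give $s\ell\ge c(b/D)^{2/3}\min\{\lambda^2,G\}$. Now apply (2). □

Near an anchor, $\lambda^2$ can be much smaller than $G$. We handle these iterations by comparing with the minimum of $f$ on a ball around that anchor.

**Proposition 3.4.** *If all anchors have distance at least $b>0$ from $\mathcal L(x^1)$, then*

$$N(\varepsilon)\le C\,m\,(D/b)^{2/3}\log^2(2D/b)+\log_2\log_2(1/\varepsilon).$$

*Proof.* We may assume that $G_1:=G(x^1)>0$.

*Step 1: A lower bound for the Hessian.* Let $G(x)\le G_1/2$, and let $v$ be a unit vector, with its sign chosen so that $\nabla f(x)^Tv\le0$. The ray $x+tv$ reaches the level $f(x^1)$ at some $t\le2D$. Up to that point, $\varphi''(t)\le(D/b)^3\|v\|_x^2$ by Proposition 2.1(b). Thus $G_1/2\le2D^2(D/b)^3\|v\|_x^2$, that is,

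$$H(x)\succeq\alpha I\qquad\text{with}\qquad\alpha:=\frac{G_1b^3}{4D^5}.$$

*Step 2: The quadratic phase.* For such an $x$, put $\theta:=\lambda(x)/(b\sqrt\alpha)$. The Newton direction satisfies $\|d\|\le\theta b$. Suppose that $\theta\le\theta_0$ for a sufficiently small constant $\theta_0\le1/2$. By Proposition 2.1(b),

$$f(x+d)\le f(x)-\lambda^2+\tfrac12(1-\theta)^{-3}\lambda^2\le f(x)-\sigma\lambda^2.$$

So the full step is accepted, and Step 1 applies at every $y\in[x,x+d]$. There, Proposition 2.1(c) and the Cauchy-Schwarz inequality give

$$|\nabla^3f(y)[d,z,z]|\le\frac{3\|d\|_y\|z\|_y^2}{b\sqrt\alpha}\le9\theta\|z\|_y^2.$$

Hence $e^{-9\theta}H(x)\preceq H(y)\preceq e^{9\theta}H(x)$. Since $\nabla f(x+d)=\int_0^1(H(x+td)-H(x))d\,dt$, the next value of $\theta$ is at most $C_0\theta^2$, with an absolute constant $C_0\ge1$.

We take $\theta_0\le1/(4C_0)$. After $j$ steps, $\theta$ is then at most $4^{-2^j}$. Each step has length at most $\theta b$ and decreases $f$ by at most $\lambda^2\le\theta^2G_1$. Summing over the remaining steps, we see that the iterate reached after $j$ steps has accuracy $2^{-2^j}$ in both senses required for $N$.

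It remains to reach $\theta\le\theta_0$. For arbitrary $\theta>0$ and $t:=\min\{1/8,1/(2\theta)\}$, Proposition 2.1(b) gives $f(x+td)\le f(x)-t\lambda^2/2$. Therefore $G(x)\ge b^2\alpha\min\{\theta^2/16,\theta/4\}$. Consequently, $\theta\le\theta_0$ as soon as

$$G(x)\le\zeta G_1,\qquad\zeta:=\theta_0^2(b/D)^5/64.$$

*Step 3: The global phase.* We count the indices $k\ge1$ with $G(x^k)>\zeta G_1$. Let $\eta:=c(b/D)^{2/3}$ be the factor in Lemma 3.3. At most $1+\eta^{-1}\log(1/\zeta)$ of these iterations decrease $f$ by $\eta G(x^k)$ or more. Each of the others decreases $f$ by at least $\eta\lambda(x^k)^2$.

Assign to each of the latter a pair $(i,R)$, where $a_i$ is an anchor nearest to $x^k$ and $R\in\{D,D/2,D/4,\dots\}$ satisfies $R/2<r_i(x^k)\le R$. Since $R\ge b$, there are at most $m\log_2(2D/b)$ pairs. Fix one, and let $\bar f$ be the minimum of $f$ on the ball of radius $2R$ around $a_i$.

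Let $x$ be an iterate assigned to this pair. Every $y$ in the ball satisfies $\|y-x\|\le3R$, hence $r_j(y)\le7r_j(x)$ for all $j$. By Proposition 2.1(d),

$$f(x)-f(y)\le\lambda\|y-x\|_x-\tfrac1{14}\|y-x\|_x^2\le\tfrac72\lambda^2.$$

So the iteration reduces $f-\bar f$ to at most $1-2\eta/7$ times its previous value, and no iteration increases this quantity. On the other hand, the ball contains $x+(R/D)(x^*-x)$, so that

$$G_1\ge f(x)-\bar f\ge(R/D)G(x)\ge(b/D)\zeta G_1.$$

Thus at most $C\eta^{-1}\log(2D/b)$ iterations are assigned to each pair. □

We now bound $b$ in terms of the data. For $h>0$, consider the conditions

$$\|a_i-a_j\|\ge h\ \ (i\ne j),\qquad s_p\ge h\mu_p,\qquad f(a_i)-f(a_p)\ge hs_i\ \ (i\ne p). \tag{3}$$

They do not keep $x^0$ away from $a_p$, because $s_p/L_p$ can be arbitrarily small when two weights dominate. The first Newton step repairs this.

**Lemma 3.5.** *If* (3) *holds, then all anchors have distance at least $ch$ from $\mathcal L(x^1)$.*

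*Proof.* For $i\ne p$, this follows from Proposition 2.1(e) and the last condition in (3). For $a_p$, it suffices in the same way to show that $f(a_p)-f(x^1)\ge chs_p$.

Put $\vartheta:=s_p/(hL_p)$, so that $\|x^0-a_p\|=\vartheta h$. Since $f(a_p)-f(x^0)\ge\vartheta hs_p/2$, we may assume that $\vartheta$ is below a small absolute constant. On the segment $[a_p,x^0]$, Proposition 2.1(a),(b) and (3) give

$$d_p^T\nabla^2f_p\,d_p\le8\mu_p\le8s_p/h=8\vartheta L_p,\qquad\|\nabla^2f_p\|\le2L_p.$$

Hence $\|\nabla^2f_p\,d_p\|\le4\sqrt\vartheta L_p$ on this segment, and integration yields

$$\|\nabla f(x^0)+s_pd_p\|\le4\sqrt\vartheta\,s_p.$$

The anchor $a_p$ contributes no curvature along $d_p$. Therefore $\|d_p\|_{x^0}^2\le8s_p/h\le16\vartheta L(x^0)$. By Proposition 2.1(a), $d_p$ makes an angle $O(\sqrt\vartheta)$ with an eigenvector for the smallest eigenvalue of $H(x^0)$. The same is then true of $-\nabla f(x^0)$, and multiplication by $H(x^0)^{-1}$ does not increase this angle. So $v:=d^0/\|d^0\|$ satisfies

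$$v^Td_p\ge0,\qquad s:=-\nabla f(x^0)^Tv\ge s_p/2.$$

We also have $\lambda(x^0)^2\ge(\nabla f(x^0)^Td_p)^2/\|d_p\|_{x^0}^2\ge hs_p/32$.

Along $x^0+tv$ with $0\le t\le h/4$, the distance to $a_p$ increases, and every other $r_i$ keeps at least half of its initial value. Thus $\varphi''(t)\le8\varphi''(0)=8s/\|d^0\|$, and all step lengths up to $\min\{h/4,\|d^0\|/8\}$ satisfy the Armijo condition. It follows that

$$f(x^0)-f(x^1)\ge\sigma\rho\min\{sh/4,\lambda(x^0)^2/8\}\ge chs_p.\qquad□$$

Proposition 3.4 and Lemma 3.5 together give the deterministic bound.

**Theorem 3.6.** *If Algorithm 3.1 does not stop in (S.0) and* (3) *holds, then*

$$N(\varepsilon)\le C\,m\,(D/h)^{2/3}\log^2(D/h)+\log_2\log_2(1/\varepsilon).$$

## 4 Smoothed Complexity

In this section and the next, the weights are arbitrary positive numbers and

$$a_i=\bar a_i+\tau g_i,\qquad\|\bar a_i\|\le1,\qquad0<\tau\le1, \tag{4}$$

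with independent standard Gaussian vectors $g_i\in\mathbb{R}^n$. We need to show that (3) is likely to hold, uniformly in the weights. To this end, we construct a bounded vector field whose divergence is large at the bad positions of an anchor.

**Lemma 4.1.** *For every $h>0$, the probability that Algorithm 3.1 does not stop in (S.0) and* (3) *fails is at most $Cm\sqrt{m+n}\,h/\tau$.*

*Proof.* Fix $i$, condition on the other anchors, and regard $a=a_i$ as a variable. Let $F:=f_i$, and let $r(a)$ be the distance to the nearest other anchor. Projecting onto two coordinates shows that $\mathbb P(r<t)\le mt^2/(2\tau^2)$. Hence

$$\mathbb E[1/r]\le\sqrt{2m}/\tau,\qquad\mathbb P(r<h)\le\sqrt{2m}\,h/\tau. \tag{5}$$

Let $\Omega$ be the open set where $r>0$ and $s:=\|\nabla F\|-\omega_i>0$. On $\Omega$, define

$$u:=\frac{\nabla F}{\|\nabla F\|},\qquad\mu:=u^T\nabla^2F\,u,\qquad\psi(a):=\max_{j\ne i}\big(F(a)-F(a_j)-\omega_i\|a-a_j\|\big).$$

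Thus $s=s_i$, $\mu=\mu_i$ and $\psi=f(a_i)-\min_{j\ne i}f(a_j)$. A prime denotes the derivative in the direction $u$. Almost everywhere in $\Omega$, we have $s'=\mu>0$ and $\psi'\ge s$. In particular, $\psi\ne0$ almost everywhere. By Proposition 2.1(a),(c),

$$\operatorname{div}u=\frac{(n-1)L_i-\mu}{\|\nabla F\|}\ge\frac{L_i-\mu}{\|\nabla F\|}\ge0,$$

$$\mu'=\nabla^3F[u,u,u]+2\,\frac{\|\nabla^2F\,u\|^2-\mu^2}{\|\nabla F\|}\le\mu\Big(\frac3r+2\operatorname{div}u\Big),$$

where we used $\|\nabla^2F\,u\|^2\le L_i\mu$.

For small $\delta>0$, let $q_1:=s/(2\mu+2\delta)$ and $q_2:=\psi/s$. Let $q$ be either $q_1$ or $\min\{q_1,q_2\}$. Almost everywhere on $\{q>0\}$,

$$q'+2q\operatorname{div}u\ge\frac{\mu}{2(\mu+\delta)}-\frac{3q}r. \tag{6}$$

Where $q=q_1$, this follows from the bound on $\mu'$. Where $q=q_2\le q_1$, it follows from $q_2'\ge1-q_2\mu/s\ge1/2$.

Define $V:=(\sqrt{\min\{q,h\}}-\delta)\,u$ at the points of $\Omega$ with $q>\delta^2$, and $V:=0$ elsewhere. This field vanishes where $s\le2\delta^3$, so it is locally Lipschitz away from the other anchors. It satisfies $\|V\|\le\sqrt h$. On $\{\delta^2<q<h\}$, inequality (6) gives

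$$\operatorname{div}V=\frac{q'+2q\operatorname{div}u}{2\sqrt q}-\delta\operatorname{div}u\ge\frac{\mu}{4\sqrt h\,(\mu+\delta)}-\frac{3\sqrt h}{2r}-\frac{\delta nL_i}{\omega_i}.$$

Almost everywhere else, $\operatorname{div}V\ge0$. Both $1/r$ and $L_i$ are integrable. Since $V$ is bounded and $n\ge2$, the anchors cause no boundary terms, and Gaussian integration by parts yields

$$\mathbb E[\operatorname{div}V]=\mathbb E[V^Tg_i]/\tau\le\sqrt{hn}/\tau.$$

We let $\delta\to0$ and apply Fatou's lemma and (5). For both choices of $q$, now with $\delta=0$, we obtain

$$\mathbb P(a\in\Omega,\ 0<q<h)\le(4\sqrt n+6\sqrt{2m})\,h/\tau.$$

The first choice covers the event $0<s_i<h\mu_i$. The second covers, up to a null set, the event that $s_i>0$ and $0\le\psi<hs_i$. Summing these bounds and (5) over $i$ completes the proof. □

**Theorem 4.2.** *Let $m\ge3$, $n\ge2$, $\varepsilon\in(0,1/2]$ and $K:=m(m+n)/\tau$. In the model* (4), *for all centres and all positive weights,*

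$$\mathbb E\,N(\varepsilon)\le C\,m\,K^{2/3}\log^2K+\log_2\log_2(1/\varepsilon),$$

*where $C$ depends only on $\rho$ and $\sigma$.*

*Proof.* Let $\kappa:=D/h$ for the largest $h$ satisfying (3), and let $\kappa:=2$ if the method stops in (S.0). Since $D\le4+4\max_i\|g_i\|$, Gaussian concentration gives $\mathbb ED^5\le C(m+n)^{5/2}$. If $y\ge1$ and $\kappa>Ky$, then

$$D>y^{1/6}\sqrt{m+n}\qquad\text{or}\qquad h<\frac{\tau\,y^{-5/6}}{m\sqrt{m+n}}.$$

By Markov's inequality and Lemma 4.1, $\mathbb P(\kappa>Ky)\le Cy^{-5/6}$. As $5/6>2/3$, we get $\mathbb E[\kappa^{2/3}\log^2\kappa]\le CK^{2/3}\log^2K$. The statement follows from Theorem 3.6. □

## 5 Optimality of the Exponent

We now fix $m\ge6$, $n\ge2$, $\rho=1/2$ and $\sigma\in(0,1/2)$. Constants may depend on these quantities, and $\tau$ is sufficiently small.

In the following instance, three heavy anchors form a narrow curved valley, and a light anchor creates a slightly rounded kink across it. The first Newton step leaves the floor of the valley and ends near the kink. The iterates then zigzag towards the kink. With a fair probability they end up jumping back and forth across it, while making very little progress towards the floor.

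**The model function.** We use coordinates $z=(\xi,y)\in\mathbb{R}\times\mathbb{R}^{n-1}$ and fix a unit vector $e\in\mathbb{R}^{n-1}$. For $-1/2<\xi<1/4$, let

$$\Phi(z):=\frac{\|y\|^2}{\xi+1/2}+\frac{\|y\|^2}{2(1/4-\xi)}+\frac{\|y-e\|^2}{2(1/2-\xi)}.$$

The Hessians of the three terms vanish only in the directions from $z$ to $(-1/2,0)$, $(1/4,0)$ and $(1/2,e)$, respectively. These points are not collinear, so $\nabla^2\Phi$ is positive definite. For fixed $\xi$, the minimum over $y$ is attained at

$$y^*(\xi)=\frac{1-2\xi-8\xi^2}{5-14\xi}\,e,$$

and $(y^*)''(0)\ne0$. Put $V(\xi):=\Phi(\xi,y^*(\xi))$ and $\nu:=V''(0)>0$. Let $B$ be the ball of radius $1/10$ around $z^*:=(0,e/5)$.

For a small constant $\delta>0$, let $\hat z^0:=(-\delta,y^*(-\delta))$. The tangent to the curve $y^*$ at $\hat z^0$ meets the hyperplane $\xi=0$ in a point $\hat z^1=(0,\hat y)$, and $\|\hat y-y^*(0)\|$ is of exact order $\delta^2$. At $\hat z^1$, define

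$$Q:=\Phi_\xi-\Phi_{\xi y}\Phi_{yy}^{-1}\Phi_y,\qquad S:=\Phi_{\xi\xi}-\Phi_{\xi y}\Phi_{yy}^{-1}\Phi_{y\xi},\qquad E:=\Phi_y^T\Phi_{yy}^{-1}\Phi_y.$$

Then $Q=V'(0)+O(\delta^2)$, $S=\nu+O(\delta^2)$ and $0<E=O(\delta^4)$. For any scalar $w$, block elimination shows that the Newton direction of $\Phi-Q\xi+w\xi$ at $\hat z^1$ has $\xi$-component $-w/S$ and squared decrement $E+w^2/S$.

Let $\Lambda:=\log(1/\tau)$, $\beta:=\Lambda^{-2}$, and

$$w_5:=\Big(\frac{(1-\sigma)ES}{\sigma+\beta}\Big)^{1/2},\qquad2w_4:=2\delta V''(-\delta)+V'(-\delta)-Q-w_5.$$

Uniformly in $\beta$, we have $w_5=O(\delta^2)$ and $2w_4=\nu\delta+O(\delta^2)>0$. The model function is

$$\Theta(z):=\Phi(z)-Q\xi+2w_4\max\{0,-(1-\sigma)\delta-\xi\}+w_5|\xi|.$$

**Lemma 5.1.** *If $\delta$ is sufficiently small, then $\min_{\partial B}\Theta>\Theta(\hat z^0)$. Moreover, a Newton iteration for $\Theta$ at $\hat z^0$ rejects $t=1$, accepts $t=1/2$, and leads to $\hat z^1$. These three inequalities hold with a margin independent of $\beta$.*

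*Proof.* As $\delta\to0$, we have $\hat z^0\to z^*$, and $\Theta$ tends uniformly on $B$ to $\Phi-V'(0)\xi$. This function has the strict minimizer $z^*$, which proves the first claim.

Since $\Phi_y(\hat z^0)=0$, the Newton direction is tangent to the curve $y^*$. By the choice of $w_4$, its $\xi$-component is $2\delta$, and the squared decrement is $4\nu\delta^2+O(\delta^3)$. Along the step, $\Phi-Q\xi=V(0)+\nu\xi^2/2+O(\delta^3)$. Up to errors $O(\delta^3)$, the stepsize $1$ therefore decreases $\Theta$ by $\sigma\nu\delta^2$, whereas $4\sigma\nu\delta^2$ is required. The stepsize $1/2$ decreases it by $(1/2+\sigma)\nu\delta^2$, whereas $2\sigma\nu\delta^2$ is required. □

**The instance.** We fix such a $\delta$ and allow all further constants to depend on it. Put $\gamma:=\tau\Lambda^9$ and $\ell_j:=2^{-j}w_5/S$. Choose integers $j_0<J$ such that

$$\Lambda^{-7}\le\ell_{j_0}<2\Lambda^{-7},\qquad\chi:=\frac{8w_5\gamma^2\|\hat y-e\|^2}{S\,\ell_J^3}\in[\Lambda^{-3},8\Lambda^{-3}).$$

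Then $J=O(\Lambda)$, and $\ell_J$ is of exact order $\gamma^{2/3}\Lambda=\tau^{2/3}\Lambda^7$.

We let $z=(\xi,y)$ represent the point $(\xi,\gamma y)\in\mathbb{R}^n$. In these coordinates, the centres and weights are as follows, with a parameter $\bar\xi\in[0,2\ell_{j_0}]$.

| $i$ | centre | weight |
|---|---|---|
| 1 | $(-1/2,\,0)$ | $2-\gamma^2(Q+w_4)$ |
| 2 | $(1/4,\,0)$ | $1$ |
| 3 | $(1/2,\,e)$ | $1$ |
| 4 | $(-(1-\sigma)\delta,\,e)$ | $\gamma^2w_4$ |
| 5 | $(\bar\xi,\,e)$ | $\gamma^2w_5$ |
| 6 | $\hat z^0$ | $\gamma^{10}$ |
| $>6$ | $(1/2,\,e)$ | $\gamma^{10}$ |

We fix noise vectors with $\|g_i\|\le1$ for all $i$. The perturbed anchors $(\xi_i,y_i)$ are then within $\Lambda^{-9}$ of their centres in the new coordinates. Steps (S.1)–(S.3) are invariant under linear changes of variables and under scaling of the objective. We may therefore study their iterates $z^k$ for

$$\hat f(z):=\gamma^{-2}f(\xi,\gamma y)=\gamma^{-2}\sum_i\omega_i\sqrt{(\xi-\xi_i)^2+\gamma^2\|y-y_i\|^2}.$$

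Expanding the first three square roots shows that $\hat f=\Theta+\mathrm{const}+O(\Lambda^{-7})$ on $B$. All anchors except $a_6$ lie outside $B$. By Lemma 5.1 and convexity, $a_6$ is the best anchor.

In the original coordinates, the first component of $R_6$ is of exact order $\gamma^2$, the others are $O(\gamma\Lambda^{-9})$, and $L_6$ is of exact order one. Hence $s_6>0$, $\|x^0-a_6\|\ge c\gamma^2$, and $z^0=\hat z^0+O(\Lambda^{-9})$. At $z^0$, the derivatives of orders one to three of the sixth term of $\hat f$ are $O(\gamma^4)$. Those of the remaining sum agree with the derivatives of $\Theta$ up to $O(\Lambda^{-9})$. Lemma 5.1 now gives $t_0=1/2$ and

$$z^1=\hat z^1+O(\Lambda^{-9}),\qquad\frac{dz^1}{d\xi_5}=O(\gamma). \tag{7}$$

The second estimate holds because $R_6$, $L_6$, and the gradient and Hessian of $\hat f$ near $\hat z^0$ all have partial derivatives $O(\gamma^2)$ with respect to $\xi_5$.

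Let $U$ be the ball of radius $\Lambda^{-6}$ around $\hat z^1$, and write $X:=\xi-\xi_5$ for the signed distance to the kink. A superscript $+$ refers to the next iterate.

**Lemma 5.2.** *Let $z\in U$, $j_0\le j\le J$, and $1/2-\beta/4\le|X|/\ell_j\le1-2\beta$. Then the Armijo rule selects $t=2^{-j}$, and*

$$|X^+|=\frac{\ell_j}{1+\chi\,(\ell_J/(2|X|))^3}-|X|+O(\Lambda^{-6}\ell_j). \tag{8}$$

*The Newton direction is $O(1)$, and its derivative with respect to $(z,\xi_5)$ is $O(1+\gamma^2/\ell_j^4)$.*

*Proof.* Near $\hat z^1$, we have $\hat f=\Psi+w_5\Gamma$ with $\Gamma:=(X^2+\gamma^2\|y-y_5\|^2)^{1/2}$. Here $\Psi$ does not depend on $\xi_5$ and equals $\Phi-Q\xi+\mathrm{const}+O(\Lambda^{-9})$ in the $C^3$ norm.

Up to errors $O(\gamma^2/X^2)=O(\gamma^{2/3})$, the gradient of $\Gamma$ is $(\operatorname{sgn}X,0)$, and its Hessian has the single entry $\Gamma_{\xi\xi}=\gamma^2\|y-y_5\|^2/|X|^3=O(\Lambda^{-3})$. Its third derivatives are $O(\gamma^2/X^4)$. This proves the last statement, and block elimination gives

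$$d_\xi=-\frac{w_5}S\cdot\frac{\operatorname{sgn}X}{1+\chi(\ell_J/(2|X|))^3}+O(\Lambda^{-6}),$$

$$\lambda^2=E+w_5^2/S+O(\Lambda^{-3}),\qquad\nabla\Psi^Td=-E+O(\Lambda^{-3}).$$

Consider $t\in\{2^{-j},2^{1-j}\}$, and put $\ell:=tw_5/S$. Both trial steps cross the kink. Since $\Gamma=|X|+O(\gamma)$ and $\gamma=O(\Lambda^{-3}\ell)$, the definition of $w_5$ yields

$$\hat f(z+td)-\hat f(z)+\sigma t\lambda^2=w_5\big((1-\beta)\ell-2|X|+O(\Lambda^{-3}\ell)\big).$$

This is negative for $\ell=\ell_j$ and positive for $\ell=2\ell_j$. By convexity, all larger stepsizes are rejected too. Hence $t=2^{-j}$, and (8) follows from the formula for $d_\xi$. □

**Theorem 5.3.** *Let $m\ge6$, $n\ge2$, $\rho=1/2$ and $\sigma\in(0,1/2)$. There is a constant $c>0$ such that, for all sufficiently small $\tau$, suitable centres and weights in the model* (4) *give*

$$\mathbb E\,N(\varepsilon)\ge\frac{c\,\tau^{-2/3}}{\log^{15}(1/\tau)}\qquad\text{for all }\varepsilon\le\tau^2.$$

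*Proof.* We keep the noise fixed as above and vary $\bar\xi$, which translates $\xi_5$.

*Step 1: The zigzag.* Let $I_j:=[\ell_j/2,(1-2\beta)\ell_j]$, and let $q$ be the largest integer with $2^{-q-1}\ge3\beta$. By (8), $|X^+|=\ell_j-|X|+O(\Lambda^{-3}\ell_j)$ if $|X|\in I_j$. So when $|X|$ runs continuously through $I_j$, the values of $|X^+|$ cover $[3\beta\ell_j,(1/2-\beta)\ell_j]$. This interval contains $I_{j+1},\dots,I_{j+q}$.

Call a sequence $j_0<j_1<\dots<j_r=J$ admissible if its gaps are at most $q$. By (7), the quantity $|X(z^1)|$ maps some interval of parameters $\bar\xi$ onto $I_{j_0}$. By induction and the intermediate value theorem, each admissible sequence has nested parameter intervals, the $l$th of which is mapped onto $I_{j_l}$ by $|X(z^{l+1})|$. Lemma 5.2 applies throughout, since these steps have total length $O(\Lambda^{-7})$.

On these intervals, a step with stepsize $2^{-j}$ multiplies $1+\|dz^k/d\xi_5\|$ by at most $1+C(\ell_j+\gamma^2/\ell_j^3)$. The product of these factors is $1+O(\Lambda^{-3})$. By (7), it follows that $|dX(z^{r+1})/d\xi_5|\le2$. For each admissible sequence, the condition

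$$0\le\upsilon\le\beta/16,\qquad\upsilon:=|X|/\ell_J-1/2, \tag{9}$$

therefore holds at $z^{r+1}$ on a set of parameters of measure at least $\beta\ell_J/32$.

Different sequences prescribe different stepsizes, so these sets are disjoint. A gap larger than $q$ requires $q$ consecutive indices to be omitted. The number of admissible sequences is thus at least $2^{J-j_0-1}(1-J2^{-q})\ge2^{J-j_0-2}$. Altogether, (9) is reached for a fraction of at least $\beta/256$ of all $\bar\xi\in[0,2\ell_{j_0}]$.

*Step 2: The trap.* If $z\in U$ and $|\upsilon|\le\beta/4$, then (8) with $j=J$ reads

$$\upsilon^+=T(\upsilon)+O(\Lambda^{-6}),\qquad T(\upsilon):=-\upsilon-\frac{\chi}{(1+2\upsilon)^3+\chi}.$$

On this range, $|T'|\le1-\chi$, and $T$ has a fixed point $\upsilon^*\in[-\chi,0]$. Since $\chi\beta\ge\Lambda^{-5}$, the contraction dominates the error term. Hence the interval $|\upsilon-\upsilon^*|\le\beta/8$ is invariant as long as the iterates stay in $U$. This interval contains the one in (9) and is contained in $[-\beta/4,\beta/4]$.

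So once (9) holds, all steps inside $U$ have length $O(\ell_J)$. At that moment the iterate is within $O(\Lambda^{-7})$ of $\hat z^1$. Leaving $U$ therefore takes at least $c\Lambda^{-6}/\ell_J\ge c\tau^{-2/3}\Lambda^{-13}$ iterations.

*Step 3: Conclusion.* For $z\in U$, we have $\hat f(z)-\hat f(z^*)=E/2+o(1)$. As $f^*=O(1)$, the relative error in $f$ is at least $c\gamma^2>\tau^2$ at these iterates and at all earlier ones. The event that all $\|g_i\|\le1$ has a probability independent of $\tau$. Hence the average of $\mathbb EN(\tau^2)$ over $\bar\xi$ is at least $c\beta\tau^{-2/3}\Lambda^{-13}$, and some $\bar\xi$ attains at least this value. □

## 6 Many Random Anchors

Görner and Kanzow suggest that their starting point improves as $m$ grows. The following result confirms this. It covers their test problems, in which the anchors are uniform in a cube and the weights are independent and uniform in an interval $[0,100]$.

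**Theorem 6.1.** *Fix $n\ge2$, a convex body $A\subset\mathbb{R}^n$ and $M\ge1$. Let the anchors be independent, with densities that lie in $[1/M,M]$ on $A$ and vanish outside $A$. Let the weights be deterministic with $\max_i\omega_i\le\frac Mm\sum_i\omega_i$. Then there is a constant $C$ such that, with probability tending to one as $m\to\infty$, Algorithm 3.1 does not stop in (S.0), and*

$$t_k=1,\qquad\|x^k-x^*\|\le\big(m^{-1/n}\log^Cm\big)^{2^k}\qquad\text{for all }k\ge0.$$

*Proof.* Normalize $\sum_i\omega_i=1$ and put $\varrho:=m^{-1/n}$. Let $B$ be a fixed ball containing all points within $\operatorname{diam}A$ of $A$, so that $\mathcal L(x^0)\subset B$. The symbols $\lesssim$ and $\gtrsim$ hide fixed powers of $\log m$. The following properties hold with probability tending to one.

(i) $f$ is strongly convex on $B$ with a fixed modulus $\alpha>0$.

(ii) Every ball of radius $t\ge\varrho\log m$ contains at most $Cmt^n$ anchors. If its centre lies in $A$, it contains at least one.

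(iii) All distances between anchors are at least $\varrho^2/\log m$.

(iv) All anchors have distance at least $\varrho/\log m$ from $x^*$.

For (i), cover $A$ by a grid of cubes with a small fixed side $\eta$. By Chebyshev's inequality, each cube carries weight at most $2M\eta^n$. The $\eta$-neighbourhood of any line then carries weight $O(\eta^{n-1})\le1/2$, and Proposition 2.1(b) applies. Property (ii) follows from Chernoff bounds on a grid of mesh $c\varrho\log m$, and (iii) from a union bound.

For (iv), let $x^{(i)}$ minimize $f_i$. This point is independent of $a_i$. We have $G(x^{(i)})\le\omega_i\|x^{(i)}-x^*\|$, so (i) implies $\|x^{(i)}-x^*\|\le C/m$. Hence (iv) fails with probability at most $o(1)+Cm(\varrho/\log m+C/m)^n=o(1)$.

Now assume (i)–(iv). By (iv), no anchor is optimal. Summing over dyadic shells, the anchors farther than $\varrho\log m$ from a point of $B$ contribute $O(1)$ to $\sum_i\omega_i/r_i$ and $O(\log m)$ to $\sum_i\omega_i/r_i^2$. The remaining anchors have total weight $\lesssim1/m\le\varrho^2$. Therefore $L_i\lesssim1$ for all $i$, by (iii). Likewise, $L(x)\lesssim1$ and $\|\nabla^3f(x)\|\lesssim1$ at all $x\in B$ whose distance from the anchors is $\gtrsim\varrho$. This includes $x^*$.

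By (ii) and Proposition 2.1(d) at $x^*$, we have $G(a_p)\lesssim\varrho^2$. Thus $\|x-x^*\|\lesssim\varrho$ on $\mathcal L(x^0)$. Next, $\frac\alpha2r_i(x^*)^2\le G(a_i)\le s_ir_i(x^*)$. Together with Proposition 2.1(e), this gives

$$s_i\gtrsim\varrho,\qquad\frac{s_i^2}{2L_i}\le G(a_i)\le\frac{2s_i^2}\alpha,\qquad f(a_p)-f(x^0)\gtrsim G(a_p).$$

Consequently, $f(a_i)-f(x^0)\gtrsim G(a_i)\gtrsim s_i^2$ for all $i$. By Proposition 2.1(e), every anchor has distance $\gtrsim\varrho$ from $\mathcal L(x^0)$. So $\|\nabla^3f\|\lesssim1$ on this convex set.

For $x\in\mathcal L(x^0)$ with Newton direction $d$, Taylor's theorem now gives

$$\|x+d-x^*\|\lesssim\|x-x^*\|^2. \tag{10}$$

Uniformly in $x$, it follows that $\lambda(x)^2=(1+o(1))\|x-x^*\|_x^2$ and $G(x)=(\frac12+o(1))\lambda(x)^2$. Proposition 2.1(d) at $x^*$ gives $G(x+d)=o(\lambda(x)^2)$. Since $\sigma<1/2$, the full step is accepted. Iterating (10) from $\|x^0-x^*\|\lesssim\varrho$ proves the error bound. □

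In the plane, for example, three iterations give an error of at most $m^{-4+o(1)}$.

## 7 Final Remarks

For fixed $m\ge6$ and $n\ge2$, backtracking factor $1/2$ and accuracy $\tau^2$, Theorems 4.2 and 5.3 determine the smoothed complexity of Algorithm 3.1 up to logarithmic factors. We do not claim that the dependence on $m$ and $n$ is optimal, and it is open whether it can be removed. Our bounds count Newton iterations and do not include the search for the best anchor.

The experiments in [7] use the nonmonotone Armijo rule of [8]. Theorem 6.1 also holds for that rule, since it accepts every step that the monotone rule accepts. Theorems 4.2 and 5.3 concern the monotone rule only. Because the slow instances depend on the line search, it would be interesting to know whether a nonmonotone or an exact line search changes the exponent.
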